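# Finite Time Analysis of Learning Automata in Arbitrary Classes of Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—**The problem of determining how fast the action probabilities of a learning automaton can converge, uniformly over an arbitrary class Ω of environments, is considered. The rate is shown to be governed by one measure of difficulty, D(ε). With probability 1 − δ, and for all ε at once, a single pursuit automaton has error O(ε) at every instant after about D(ε) ln|Ω| ln(1/δ) iterations. On the order of D(ε) iterations are needed even to make the average error that small. Consequently, any regret bound of order $T^{1-\gamma}$ with γ ≤ 1/2 can be converted into a bound of order $(\ln|\Omega|/k)^\gamma$, up to iterated logarithms, on the error at every instant k. Both qualifications are shown to be necessary. The factor ln|Ω| is the right one up to a logarithm of the horizon, and the conversion is impossible for every γ > 1/2.**

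## I. Introduction

A learning automaton chooses actions at random in an unknown environment and revises its action probabilities according to the reactions it receives [2]. It is judged by these probabilities themselves. They must be nearly optimal at the present instant, although they are also its only means of exploration.

Rajaraman and Sastry [1] gave this requirement a finite time form, modeled on Probably Approximately Correct (PAC) learning. They bounded the number of iterations needed by the continuous and discretized [3] pursuit algorithms on one class of problems, those in which the best action leads by at least θ. They closed by comparing θ with the VC-dimension, which determines the sample complexity of any concept class. The comparison raises a general question. What determines the learning complexity of an *arbitrary* class of environments, and can a pursuit automaton attain it?

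Later work on pursuit has repaired the convergence proofs [4] and the finite time analysis [5] for unstructured problems. Arbitrary classes have been studied under two other criteria: the quality of a final recommendation, and the regret, which is the sum of all errors. For both, versions of the decision-estimation coefficient give upper and lower bounds that differ by about $\ln|\Omega|$ [7]–[9]. These criteria allow an algorithm to behave very badly at occasional late instants, and so does the uniform-PAC criterion [10].

Liu, Li, Wang and Yang [11] excluded such behavior through their *uniform last-iterate* guarantee, which is essentially the criterion used here. They attained it for unstructured bandits, linear bandits and tabular Markov decision processes, and showed that optimistic algorithms can fail it. For uncoupled learning in zero-sum games, convergence of the last iterate is known to be slower than that of the average [12]. For a single learner in a general class, we know of no earlier result that either derives such a guarantee at the rate of the regret or shows this to be impossible.

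Our main results are the following.

1. For every finite class Ω, one pursuit automaton has learning complexity governed by a measure of difficulty $D(\epsilon)$ (Theorem 3.1). The bound does not involve the number of actions, and it extends to finite-dimensional classes.
2. Every regret bound of order $T^{1-\gamma}$, $\gamma\le 1/2$, yields a bound of order $(\ln|\Omega|/k)^\gamma$, up to iterated logarithms, on the error at every instant (Theorem 4.2).
3. The factor $\ln|\Omega|$ in this conversion is necessary, up to a logarithm (Theorem 5.1). In particular, there are classes with regret $2\sqrt T$ on which no automaton can guarantee an error of smaller order than $k^{-2/5}$.
4. The exponent $1/2$ is a sharp threshold. For every $\gamma>1/2$ the conversion fails by a power of $k$, even for small classes (Theorem 5.2).

Section II formulates the problem. Section III presents the algorithm and its analysis. Section IV contains the lower bound and the conversion theorem, and Section V shows that the conversion is sharp. Section VI discusses the results and Section VII concludes.

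## II. Problem Formulation

### A. Learning Automata

Let $A=\{1,\dots,r\}$ be the set of actions and $R$ the set of reactions. Each reaction carries a known reward in $[0,1]$. Ordinarily the reaction is the reward itself, but it may contain more, such as a whole trajectory when the actions are policies.

An *environment* $d$ assigns to each action $i$ a probability law $d_i$ on $R$, with mean reward $d(i)$. For a nonnegative vector $\nu$ and a probability vector $p$ we write

$$d(\nu)=\sum_i\nu_i\,d(i),\qquad d^*=\max_i d(i),\qquad \mathrm{loss}_d(p)=d^*-d(p).$$

At instant $k=1,2,\dots$ the automaton draws an action $\alpha(k)$ from its action probability vector $p(k)$. It then receives a fresh reaction with law $d_{\alpha(k)}$. The vector $p(k)$ may depend in any way on the past, including the automaton's own coin tosses.

For two environments $x$ and $d$, put

$$h_i(x,d)=1-\int\sqrt{x_id_i},\qquad h_\nu(x,d)=\sum_i\nu_ih_i(x,d).$$

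The Hellinger distance $\sqrt{h_i}$ is a metric on laws, and the total variation distance is at most $\sqrt{2h_i}$. By the Cauchy–Schwarz inequality,

$$|x(\nu)-d(\nu)|\le\Big(2\,h_\nu(x,d)\sum_i\nu_i\Big)^{1/2}.\tag{2.1}$$

### B. Learning Complexity

Let Ω be a known class of environments, containing the true environment $d$. Define

$$\mathrm{error}(k)=\mathrm{loss}_d(p(k)),\qquad \mathrm{Regret}(T)=\sum_{k\le T}\mathrm{error}(k).$$

*Definition 2.1:* A nonnegative sequence $F$ is a *learning curve* of an automaton on Ω, at confidence $1-\delta$, if

$$\mathrm{Prob}_d[\mathrm{error}(k)\le F(k)\text{ for all }k]\ge1-\delta\qquad\text{for every }d\in\Omega.$$

The problem is to determine which learning curves are attainable.

*Remark 2.1:* In [1] the error is $1-p_m(k)$, where $m$ is the optimal action. If this action leads by θ, then

$$\theta(1-p_m(k))\le \mathrm{error}(k)\le 1-p_m(k).$$

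Our bounds therefore translate to that setting, and they remain meaningful when there is no such θ.

*Remark 2.2:* One automaton must serve all accuracies. If a single accuracy were fixed in advance, the automaton could explore freely and then stop learning. Under Definition 2.1 it must keep learning without giving up the accuracy already promised.

*Definition 2.2:* For $0<\epsilon\le1$, the *difficulty* $D(\epsilon)$ of Ω is the least integer $n\ge\epsilon^{-2}$ with the following property. For every environment $x$, whether or not it lies in Ω, there is a probability vector $q$ such that

$$\mathrm{loss}_x(q)\le\epsilon,\qquad h_q(x,d)\ge 1/n\quad\text{for all }d\in\Omega\text{ with }d^*\ge x^*+\epsilon.\tag{2.2}$$

Such a $q$, for $n=D(\epsilon)$, is called an *ε-witness* for $x$.

Thus, in about $D(\epsilon)$ iterations, play that is nearly optimal for $x$ can distinguish $x$ from any member of Ω that promises more. The quantity is a reformulation of the constrained decision-estimation coefficient of [8]. It is also related to the Graves–Lai program [14] and the extended teaching dimension [13].

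The function $D$ is nonincreasing, and it never exceeds $n=\lceil 2r/\epsilon^2\rceil$. To see this, give action $i$ the probability $2/\big(n(x^*-x(i)+\epsilon)^2\big)$ and put the remainder on the best action of $x$. For structured classes, $D$ need not grow with $r$.

## III. A Pursuit Algorithm for an Arbitrary Class

In this section Ω is finite. Infinite classes are treated in Remark 3.1.

### A. The Algorithm

The automaton keeps a trusted probability vector $b$ and a set $V$ of candidate environments. It forms an estimate $x$ from $V$ and pursues a witness for $x$ in small equal steps, as in discretized pursuit. The witness may be very poor in the true environment. The steps are small enough that the automaton discovers this before its error grows much, and the discovery itself supplies enough information to reduce $V$.

The use of a majority estimate together with a witness comes from query learning [13]. The centre defined below is a standard metric median [15]. Discarding a fixed fraction of the candidates is as in [6], and mixing with a trusted policy is as in [16].

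*Notation:* For $d\in V$, let $\rho_i(d)$ be the least ρ such that more than half of the members $d'\in V$ satisfy $\sqrt{h_i(d,d')}\le\rho$. The *centre* of $V$ is the environment $x$ whose law at each action $i$ is copied from a member minimizing $\rho_i$. Ties are resolved by a fixed rule throughout. Given $\delta\in(0,1)$, put

$$J=\lfloor6\ln|\Omega|\rfloor+1,\qquad L_s=\lceil\ln(20s^3J/\delta)\rceil .$$

**Algorithm SPursuit:** Let $b$ be uniform. For $s=1,2,\dots$ perform the following *stage*.

1. **Set** $\epsilon=2^{-s}$, $D=D(\epsilon)$, $L=L_s$, $\mu=\epsilon^2/L$ and $V=\Omega$. Put
$$\lambda_t=\min\{t\mu,1/2\},\qquad \Lambda_t=\lambda_1+\dots+\lambda_t.$$
For $0\le i\le s$, let $t_i$ be the first $t$ with $\Lambda_t\ge4^iL$.

2. **Repeat** the following *trial* **until** $V$ is empty.

   (a) Let $x$ be the centre of $V$, and let $q$ be an ε-witness for $x$.

   (b) At step $t$ of the trial, draw the action from $q$ with probability $\lambda_t$, and from $b$ otherwise. Let β be the reward. Put $Y_t=-\beta$ in the first case and $Y_t=\beta\lambda_t/(1-\lambda_t)$ in the second. Let $\hat w_t=(Y_1+\dots+Y_t)/\Lambda_t$.

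   (c) *Abort* the trial at $t_i$ if $\hat w_{t_i}>\epsilon+11\cdot2^{-i}$. A trial that is not aborted is *completed* at the first $t$ with $\Lambda_t\ge16LD$.

   (d) Delete from $V$ the $\lceil|V|/6\rceil$ members that give the lowest likelihood to the reactions received in (b).

   (e) Return to $b$ by lowering the weight of $q$ to zero in steps of μ.

3. Let $b'$ be the witness of the completed trial with the smallest $\hat w_{t_s}$, or $b'=b$ if no trial was completed. Move from $b$ to $b'$ in $1/\mu$ equal steps, and **set** $b=b'$.

Within a stage, each iteration changes the action probabilities by at most μ in total variation.

### B. Analysis of Algorithm SPursuit

The main result rests on three lemmas. The first says that a candidate far from the centre is far from many other candidates.

**Lemma 3.1:** Let $x$ be the centre of $V$, let $d\in V$, and let ν be a nonnegative vector. At least $|V|/3$ members $d'\in V$ satisfy $h_\nu(d,d')\ge h_\nu(x,d)/16$.

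*Proof:* Fix an action $i$. Two strict majorities of $V$ share a member, so the triangle inequality gives $\sqrt{h_i(x,d)}\le2\rho_i(d)$. By the minimality of $\rho_i(d)$, at least half of the members $d'$ have $\sqrt{h_i(d,d')}\ge\rho_i(d)$. These members satisfy

$$h_i(d,d')\ge h_i(x,d)/4.\tag{3.1}$$

We may assume $h_\nu(x,d)>0$. Let $W(d')\in[0,1]$ be the fraction of the sum $h_\nu(x,d)$ contributed by the actions at which $d'$ satisfies (3.1). The average of $W$ over $V$ is at least $1/2$. Hence $W\ge1/4$ on at least a third of $V$. Since $h_\nu(d,d')\ge W(d')h_\nu(x,d)/4$, the lemma follows. □

Now consider one trial in the true environment $d$. Put $w=d(b)-d(q)$, and let ν be the sum of the action probability vectors used in step (b). Call the trial *typical* if the following two conditions hold.

- **(T1)** $|\hat w_{t_i}-w|\le3\cdot2^{-i}$ at every $t_i$ that is reached.
- **(T2)** Fewer than $|V|/6$ members $d'\in V$ have both $h_\nu(d,d')\ge L$ and a likelihood at least that of $d$.

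**Lemma 3.2:** Given any past, a trial of stage $s$ is typical with probability at least $1-10se^{-L}$. Throughout a typical trial, including the return to $b$,

$$\mathrm{error}(k)\le\mathrm{loss}_d(b)+43\epsilon.\tag{3.2}$$

If a typical trial is aborted, then $h_\nu(x,d)\ge16L$.

*Proof:* For (T1), imagine step (b) continued regardless of any abort. The $Y_t$ are then independent, with

$$|Y_t|\le1,\qquad EY_t=\lambda_tw,\qquad EY_t^2\le\lambda_t+\frac{\lambda_t^2}{1-\lambda_t}\le2\lambda_t.$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{u(Y_t-\lambda_tw)}\le e^{2u^2\lambda_t}$ for $|u|\le1$. Take $u=\pm2^{-i}$ and apply Markov's inequality. Outside an event of probability $2e^{-L}$,

$$|\hat w_{t_i}-w|\le2\cdot2^{-i}+2^iL/\Lambda_{t_i}\le3\cdot2^{-i}.$$

For (T2), fix $d'$. Take the square root of the likelihood ratio of $d'$ to $d$, and multiply it by the exponential of the accumulated sum of $h_{p(k)}(d,d')$. This is a nonnegative supermartingale with initial value one. By optional stopping, $d'$ has both properties in (T2) with probability at most $e^{-L}$. By Markov's inequality, (T2) fails with probability at most $6e^{-L}$. The total failure probability is at most $(2s+8)e^{-L}\le10se^{-L}$.

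The error at step $t$ is $\mathrm{loss}_d(b)+\lambda_tw$. Since $1/(2\mu)$ is an integer, $\lambda_t^2\le2\mu\Lambda_t$. For $i\ge1$ and $t\le t_i$ we have $\Lambda_t\le4^iL+\frac12\le\frac98\,4^iL$, and so

$$\lambda_t\le\tfrac32\,2^i\epsilon.$$

There are three cases.

- If $t\le t_0$, then $\lambda_tw\le\lambda_t\le3\epsilon$.
- If $t_{i-1}<t\le t_i$, the test at $t_{i-1}$ was passed. Thus $w\le\epsilon+28\cdot2^{-i}$ by (T1), and $\lambda_tw\le43\epsilon$.
- If $t>t_s$, then $w\le15\epsilon$.

The return uses only smaller weights. This proves (3.2).

Finally, suppose the trial is aborted at $t_i$. By (T1), $w>\epsilon+8\cdot2^{-i}$. By (2.2), $x(b)-x(q)\le\epsilon$. Therefore (2.1) gives

$$8\cdot2^{-i}<[d(b)-x(b)]+[x(q)-d(q)]\le2\sqrt{h_b(x,d)+h_q(x,d)}.$$

Since $\lambda_t\le1/2$, we have $\nu\ge4^iL\,(b+q)$ coordinatewise. Hence $h_\nu(x,d)\ge16L$. □

**Lemma 3.3:** Stage $s$ contains at most $J$ trials and lasts at most $34JLD$ iterations. If all its trials are typical, then $\mathrm{loss}_d(b')\le10\epsilon$, whatever $b$ may be.

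*Proof:* Each trial multiplies $|V|$ by at most $5/6$, and $(5/6)^J|\Omega|<1$. A trial with its return takes at most $32LD+1/\mu$ iterations, and $1/\mu\le LD$. This proves the first assertion.

Suppose that $d\in V$ in a typical trial with $h_\nu(x,d)\ge16L$. By Lemma 3.1, at least $|V|/3$ members have $h_\nu(d,d')\ge L$. By (T2), more than $|V|/6$ of them have strictly lower likelihood than $d$. So $d$ is not deleted in that trial.

Since $V$ ends empty, some trial does delete $d$, and this trial must have $h_\nu(x,d)<16L$. By Lemma 3.2 it was completed. Thus $\nu\ge16LD\,q$, and

$$h_q(x,d)<1/D\le\epsilon^2.$$

By (2.2), $d^*<x^*+\epsilon$. Using (2.1),

$$\mathrm{loss}_d(q)=(d^*-x^*)+\mathrm{loss}_x(q)+x(q)-d(q)<4\epsilon.$$

In every completed trial, $\hat w_{t_s}$ is within $3\epsilon$ of that trial's $w$. The selected witness therefore has loss at most $4\epsilon+6\epsilon$. □

**Theorem 3.1:** Consider an automaton using algorithm SPursuit on a finite class Ω. For every $d\in\Omega$,

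$$\mathrm{Prob}_d\big[\mathrm{error}(k)\le\epsilon\ \text{ for all }\epsilon\in(0,1)\text{ and all }k>K^*(\epsilon,\delta)\big]\ge1-\delta,$$

where

$$K^*(\epsilon,\delta)=34J\sum_{s\ge1:\ 2^{-s}>\epsilon/64}L_s\,D(2^{-s}).$$

Moreover, $\mathrm{error}(k)\to0$ almost surely.

*Proof:* Stage $s$ contains an atypical trial with probability at most $10sJe^{-L_s}\le\delta/(2s^2)$. These probabilities sum to less than δ.

Suppose all trials of stages $s-1$ and $s$ are typical. By Lemma 3.3, stage $s$ starts with $\mathrm{loss}_d(b)\le20\cdot2^{-s}$. For $s=1$ this bound is trivial. By (3.2), the error is at most $64\cdot2^{-s}$ during the trials of stage $s$. The same holds during the final move, because the loss is affine in $p$.

By Lemma 3.3, an instant $k>K^*(\epsilon,\delta)$ belongs to a stage with $64\cdot2^{-s}\le\epsilon$. This proves the first assertion. The second follows from the Borel–Cantelli lemma. □

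*Remark 3.1:* Suppose Ω is infinite but has dimension $v\ge1$ in the following sense. For each $\eta\le1/2$ it has a subset of size at most $\eta^{-v}$ such that every member of Ω is within total variation distance η, at all actions, of one member of the subset.

Start stage $s$ with $V$ equal to this subset for $\eta_s=(C_0vD(2^{-s})/\delta)^{-3}$, and replace $J$ by $J_s=\lfloor6v\ln(1/\eta_s)\rfloor+1$. If the absolute constant $C_0$ is large, then $\eta_s$ times the length of the stage is at most $\delta/(2s^2)$. Outside an event of that probability, the stage in $d$ can be coupled to coincide with the stage in its approximant. Their losses differ by at most $2\eta_s\le2^{-s}$. Thus Theorem 3.1 holds with $J_s$ inside the sum, with 70 in place of 64, and with confidence $1-2\delta$.

## IV. The Lower Bound and the Conversion of Regret

We now show that $D$ also limits the average error. At constant confidence, bounds of this kind are known [8], [9], and the stopping argument below is adapted from that work. We include a proof for our definition of $D$, together with the dependence on δ.

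**Lemma 4.1:** Let an interaction of bounded length be halted by a rule that is applied after $p(k)$ is computed and before $\alpha(k)$ is drawn. Suppose the sum of $h_{p(k)}(x,d)$ over the executed steps never exceeds $I$. Then every event $B$ determined by the halted history satisfies

$$|\mathrm{Prob}_x(B)-\mathrm{Prob}_d(B)|\le\sqrt{2I}.\tag{4.1}$$

If $R$ is finite and every $d_i$ gives every reaction probability at least $c_0>0$, then also

$$\mathrm{Prob}_x(B)^2\le e^{8I/c_0}\,\mathrm{Prob}_d(B).\tag{4.2}$$

*Proof:* For (4.1) we may take $I\le1$. We claim that the laws $P_x,P_d$ of the halted history have affinity $\int\sqrt{P_xP_d}\ge1-I$. Use induction on the maximal length. If the first step uses an amount $h$ of the budget, the affinity is at least $(1-h)(1-(I-h))\ge1-I$. The claim follows, and it implies (4.1).

Under the additional assumption,

$$\sum_y\frac{x_i(y)^2}{d_i(y)}=1+\sum_y\frac{(x_i(y)-d_i(y))^2}{d_i(y)}\le1+\frac{8h_i(x,d)}{c_0}.$$

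The same induction bounds the second moment of $dP_x/dP_d$ under $P_d$ by $e^{8I/c_0}$. The Cauchy–Schwarz inequality gives (4.2). □

**Theorem 4.1:** Let $\epsilon,\delta\in(0,1/4]$ and $K\ge\epsilon^{-2}$. Suppose some automaton has $\mathrm{Regret}(K)\le\epsilon K$ with probability at least $1-\delta$ in every $d\in\Omega$. Then

$$K\ge D(4\epsilon)/64.$$

If all members of Ω satisfy the assumption of (4.2) and $K\ge\epsilon^{-2}\ln(1/\delta)$, then

$$K\ge\frac{c_0}{24}\,D(4\epsilon)\ln\frac1{4\delta}.$$

*Proof:* Fix any environment $x$. Let τ be the first $k\le K$ with $\sum_{j\le k}\mathrm{loss}_x(p(j))\ge3\epsilon K$, or $\tau=K$ if there is none. Let $\mathbf e$ be the unit vector at a best action of $x$, and put

$$\nu=\sum_{k\le\tau}p(k),\qquad q=\frac1K\,E_x\big[\nu+(K-\tau)\mathbf e\big].$$

Then $\mathrm{loss}_x(q)\le3\epsilon+1/K\le4\epsilon$.

Let $d\in\Omega$ satisfy $d^*\ge x^*+4\epsilon$. For $0<I\le\epsilon^2K$, consider the event $B=\{h_\nu(x,d)\le I\}$. We have

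$$\sum_{k\le\tau}\mathrm{loss}_d(p(k))=\tau(d^*-x^*)+\sum_{k\le\tau}\mathrm{loss}_x(p(k))+x(\nu)-d(\nu).$$

By the definition of τ, the first two terms total at least $3\epsilon K$. On $B$, (2.1) bounds the remaining difference below by $-\sqrt2\,\epsilon K$. So the regret exceeds $\epsilon K$ on $B$, and $\mathrm{Prob}_d(B)\le\delta$.

Halt after step τ, or earlier if the next step would take the sum of $h_{p(k)}(x,d)$ above $I$. The halted history determines $B$. For $I=1/32$, (4.1) gives $\mathrm{Prob}_x(B)\le1/2$, and hence

$$h_q(x,d)\ge\frac{E_xh_\nu(x,d)}K\ge\frac I{2K}.$$

Thus $D(4\epsilon)\le\lceil2K/I\rceil=64K$.

For the second assertion we may assume $\delta<1/4$. Take $I=(c_0/8)\ln(1/(4\delta))$ and use (4.2) in place of (4.1). This gives $D(4\epsilon)\le\lceil2K/I\rceil\le3K/I$. □

**Theorem 4.2:** Let Ω be finite, $G\ge1$, $0<\gamma\le1/2$ and $0<\delta\le1/2$. Suppose that for each horizon $T$ some automaton has $\mathrm{Regret}(T)\le GT^{1-\gamma}$ with probability at least $3/4$ in every $d\in\Omega$. Then algorithm SPursuit has, at confidence $1-\delta$, the learning curve

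$$F(k)=C\,G\left(\frac Jk\,\ln\frac{J\ln3k}{\delta}\right)^{\gamma},$$

where $J=\lfloor6\ln|\Omega|\rfloor+1$ and $C$ is an absolute constant.

*Proof:* Apply Theorem 4.1 with accuracy $\epsilon/4$ and $K=\lceil(4G/\epsilon)^{1/\gamma}\rceil$. This $K$ is at least $(\epsilon/4)^{-2}$ because $\gamma\le1/2$. We obtain $D(\epsilon)\le128(4G/\epsilon)^{1/\gamma}$.

If instant $k$ lies in stage $s$, summing the bounds of Lemma 3.3 gives

$$k\le6000JL_s(4G\,2^s)^{1/\gamma}.$$

With probability at least $1-\delta$ all trials are typical, and then

$$\mathrm{error}(k)\le64\cdot2^{-s}\le256\,G\,(6000JL_s/k)^\gamma.$$

It remains to bound $s$. Since $\Lambda_t\le t^2\mu$, stage $j$ lasts at least $t_0\ge2^j$ iterations. Hence $s\le1+\log_2k$, and the stated form follows. □

Conversely, a learning curve $Gk^{-\gamma}$ with $\gamma\le1/2$ gives regret at most $2GT^{1-\gamma}$. In this range, bounds on the difficulty, the regret and the learning curve are therefore equivalent up to the factor displayed in Theorem 4.2.

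## V. Sharpness of the Conversion

In this section we show that Theorem 4.2 needs both the factor $J$ and the restriction $\gamma\le1/2$. Both proofs use the following observation.

**Lemma 5.1:** Suppose every nonoptimal action of $d$ has loss at least Δ, and $\sum_{k\le K}F(k)\le\Delta K/2$. The probability that $\mathrm{error}(k)\le F(k)$ for all $k\le K$, while no optimal action is played by instant $K$, is at most $e^{-K/2}$.

*Proof:* Let $S_k$ be the total probability given to optimal actions up to instant $k$. On the event in question, $S_K\ge K/2$. The process that equals $e^{S_k}$ until an optimal action is played, and zero from then on, is a supermartingale with initial value one. Markov's inequality completes the proof. □

### A. The Factor ln|Ω|

**Theorem 5.1:** Let $0<\gamma\le1/2$, let $n$ be a sufficiently large integer, and let $H$ be an integer with $1\le H\le n^{\gamma/2}$. Put $K=nH$. There is a class Ω with $\ln|\Omega|\le CH\ln n$, where $C$ is absolute, having the following properties.

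i) One automaton has $\mathrm{Regret}(T)\le2T^{1-\gamma}$ for all $T$, with probability at least $0.99$ in every $d\in\Omega$.

ii) Every learning curve of every automaton on Ω, even at confidence $1/4$, satisfies
$$\frac1K\sum_{k\le K}F(k)>10^{-4}\left(\frac HK\right)^\gamma.$$

In the construction, a good action is found by following a long chain of faint hints. A few actions along the chain are traps. They add little to the regret, but they force an automaton with a learning curve to approach each new action slowly.

*Proof:* Put $\Delta=n^{-\gamma}=(H/K)^\gamma$, $\eta=12\sqrt{(\ln n)/n}$ and $\pi=48/n$. Note that $K\le n^{5/4}$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over automata.

*Step 1: A random environment.* A *letter* is a pair $(j,t)$ with $1\le j\le n^3$ and $t=\pm1$. The actions are the strings of at most $n$ letters. Those of length $n$ are *leaves*. A string counts as a prefix of itself.

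Draw independent uniform signs $\xi(u,j)$ for all actions $u$ and indices $j$. Independently, declare each action a *trap* with probability π. We call this distribution the *prior*.

The *sign* of the string $u(j,t)$ is $t\,\xi(u,j)$. A leaf is *winning* if it is not a trap and the signs of its $n$ nonempty prefixes sum to at least $5\eta n/6$.

The reaction to action $u$ consists of a reward and a letter.

- The reward is $0$ at a trap, $1/2+\Delta$ at a winning leaf, and $1/2$ elsewhere.
- In the letter $(j,t)$, the index $j$ is uniform, and $t=\xi(u,j)$ with probability $(1+\eta)/2$.

The *flat* version of the environment is the same, except that winning leaves pay $1/2$.

*Step 2: Small regret.* Consider the automaton that starts at the empty string, appends each letter it receives, and stays at the leaf it reaches. Under the prior, the signs along its path are independent with mean η. By Hoeffding's inequality, their sum is below $5\eta n/6$ with probability at most $e^{-\eta^2n/72}=n^{-2}$.

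Thus, with probability $1-o(1)$, its leaf is winning, it meets no trap in the first $\sqrt n$ steps, and it meets at most $n^{1/4}$ traps in all. On this event,

$$\mathrm{Regret}(T)\le\Delta\min\{T,n\}+\sqrt T\le2T^{1-\gamma}\qquad\text{for all }T.$$

Call an environment *regular* if this event has probability at least $0.99$ in it. By Markov's inequality, the regular environments have prior probability $1-o(1)$. Each has $d^*=1/2+\Delta$.

*Step 3: Slow progress under the prior.* Fix any automaton and any nonnegative $F$ with

$$\sum_{k\le K}F(k)\le10^{-4}\Delta K.\tag{5.1}$$

Run the automaton for $K$ steps in the flat version of an environment drawn from the prior.

When a nonleaf $u$ returns $(j,t)$, the string $u(j,t)$ becomes *seen*. A *collision* occurs when an action $u$ returns an index $j$ that it has returned before, or for which one of $u(j,\pm1)$ is a prefix of an earlier action. Each earlier step excludes at most one index. So a collision occurs with probability at most $K^2/n^3=o(1)$. The following definitions apply until the first collision.

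The *rank* of a string is the number of its prefixes $v$ such that both $v$ and its parent are seen. The *level* is the largest rank of a seen string, initially zero. No string has rank above the level. The *frontier* is the set of seen nonleaves whose rank equals the level.

A newly seen string is not a prefix of any earlier action or seen string. Hence the ranks of seen strings never change. The level rises, by one, exactly when a frontier string is played. In particular, strings on the frontier have never been played.

An *epoch* is a maximal run of steps begun at the same level. At the $t$-th step of an epoch, the frontier has at most $t$ strings. At the first step $k$ of an epoch at which some frontier string $u$ has $p_u(k)>2F(k)$, *mark* one such string.

Let $\mathcal E$ be the event that, at some step $k\le K$, a winning leaf is played and no string marked up to that step is a trap. We claim that

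$$\mathrm{Prob}(\mathcal E)\le0.08.\tag{5.2}$$

Given a history without collisions, the signs along any leaf are independent. Their means are η at seen prefixes and at most zero elsewhere. By Hoeffding's inequality, a leaf played with at most $2n/3$ seen prefixes is winning with probability at most $n^{-2}$. Over all steps this contributes $Kn^{-2}=o(1)$.

A leaf with more than $2n/3$ seen prefixes has rank at least $n/3-1\ge n/4$. So at least $n/4$ epochs have ended before it is played. At most $n/16$ epochs last longer than $16H$ steps. Apart from events of probability $o(1)$, the event $\mathcal E$ therefore implies one of the following.

(a) At least $n/16$ strings are marked, and the first $\lceil n/16\rceil$ of them are not traps.

(b) At least $n/8$ epochs end within $16H$ steps and without a mark.

A newly marked string has been neither played nor marked before. Given the history and the status of all earlier marked strings, it is a trap with probability π. So (a) has probability at most $(1-\pi)^{n/16}\le e^{-3}$.

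The last step $k$ of an epoch counted in (b) plays a frontier string while the whole frontier has probability at most $32HF(k)$. The expected number of such steps is at most $32H\sum_{k\le K}F(k)$. By (5.1) and Markov's inequality, (b) has probability at most

$$256\cdot10^{-4}H^2\Delta\le0.0256.$$

Adding these bounds proves (5.2).

*Step 4: The history carries little information.* Let $Q$ be the law of the interaction when the traps are drawn from the prior, the rewards are flat, and all returned letters are uniform. The *record* $z$ lists the action, the reaction and the mark, if any, at each step.

The law of the interaction in the flat version of $d$ has a density $\ell_d(z)$ with respect to $Q$. This density is zero if the rewards disagree with the traps of $d$. Otherwise it is

$$\ell_d(z)=\pi^{-N_1}(1-\pi)^{-N_0}\prod_{k\le K}\big(1+\eta\,t_k\,\xi(\alpha(k),j_k)\big).$$

Here $(j_k,t_k)$ is the $k$-th letter, and $N_1$ and $N_0$ count the distinct traps and nontraps played. The function $\ell_d$ does not depend on the automaton or on $F$.

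In the experiment of Step 3, the products $t_k\xi(\alpha(k),j_k)$ are independent signs with mean η. Their sum is at most $2\eta K$ with probability $1-o(1)$. Also $EN_1\le\pi K=48H$, so $N_1\le4800H$ with probability at least $0.99$. When both bounds hold,

$$\ln\ell_d(z)\le4800H\ln n+2\pi K+2\eta^2K\le I,\qquad\text{where } I=5200H\ln n.\tag{5.3}$$

*Step 5: Passing to a small class.* We use a sampling argument of the soft-covering type [17]. Whether $\mathcal E$ occurs is determined by the pair $(d,z)$. Define $\phi_z(d)=\ell_d(z)$ if $d$ is regular, $\ell_d(z)\le e^I$ and $\mathcal E$ does not occur. Put $\phi_z(d)=0$ otherwise.

The logarithm of the number of possible records is $O(Kn\ln n)$, which is at most $n^3$. Draw $M=\lceil n^4e^{2I}\rceil$ independent environments $d^1,\dots,d^M$ from the prior. By Hoeffding's inequality and a union bound,

$$\frac1M\sum_{l\le M}\phi_z(d^l)\ge E_{\rm prior}\,\phi_z(d)-0.01\qquad\text{for every record }z,\tag{5.4}$$

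except with probability at most $\exp(n^3-2\cdot10^{-4}n^4)<1$.

Fix a sample satisfying (5.4), and let Ω consist of its regular members. This choice does not depend on the automaton or on $F$. The class has the required size and satisfies i).

Now take any automaton and any $F$ satisfying (5.1), and integrate (5.4) with respect to $Q$. By (5.2) and (5.3), the right side becomes at least $0.9-o(1)$. Hence for some $d\in\Omega$, the event $\mathcal E$ has probability at most $0.11$ in the flat version of $d$. It has the same probability in $d$ itself, since the two interactions agree until a winning leaf is played.

If a string marked at step $k$ is a trap, then $\mathrm{error}(k)>F(k)$. So if the error stays within $F$ and a winning leaf is played by instant $K$, then $\mathcal E$ occurs. By Lemma 5.1, the error stays within $F$ with probability at most $0.11+e^{-K/2}<1/4$. This proves ii). □

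For $\gamma=1/2$ and $H=\lfloor n^{1/4}\rfloor$, the class has regret at most $2\sqrt T$. Yet every learning curve on it has an average of order at least $K^{-2/5}$ over the first $K$ instants.

### B. The Threshold γ = 1/2

**Theorem 5.2:** Let $1/2<\gamma\le1$, let $n$ be sufficiently large, and put $K=\lceil n^{\gamma+1/2}\rceil$. There is a class of $n$ environments with the following properties.

i) One automaton always has $\mathrm{Regret}(T)\le2T^{1-\gamma}$ for all $T$.

ii) Every learning curve of every automaton, even at confidence $1/4$, satisfies $\sum_{k\le K}F(k)>10^{-3}\sqrt n$.

Here $\sqrt n$ is of order $K^{1/(1+2\gamma)}$, and $1/(1+2\gamma)>1-\gamma$ precisely when $\gamma>1/2$. Since $\ln|\Omega|\le\ln K$, the conclusion of Theorem 4.2 fails by a power of $K$.

*Proof:* Put $\Delta=n^{-\gamma}$, $w=n^{-1/2}$ and $c=10^{-3}$. The actions are *probes* $u_1,\dots,u_n$ and *guesses* $g_1,\dots,g_n$. Environment $d^j$ is defined as follows.

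- Probe $u_j$ gives a special reaction of reward zero. All other reactions are rewards in $\{0,1\}$.
- Probe $u_i$ has mean $1/2$ for $i<j$, and mean $1/2-w$ for $i>j$.
- Guess $g_j$ has mean $1/2+\Delta$, and the other guesses pay zero.

For i), try the probes in order until the special reaction appears, and then play the corresponding guess forever. The regret is at most $\Delta\min\{T,n\}+1/2\le2T^{1-\gamma}$.

For ii), suppose $\sum_{k\le K}F(k)\le c\sqrt n$. Call $j$ *alive* at step $k$ if neither $u_j$ nor $g_j$ was played before $k$, and $\mathrm{loss}_{d^j}(p(l))\le F(l)$ for all $l\le k$. Let $B_j$ be the event that $u_j$ or $g_j$ is played at some step $k\le K$ at which $j$ is alive.

Run the automaton in the environment $x$ whose probes are fair coins and whose guesses pay zero. Suppose at least two indices are alive at step $k$, and let $j_0$ be the smallest. Every probe or guess with an alive index, except $g_{j_0}$, has loss at least $w$ in $d^{j_0}$. The guess $g_{j_0}$ has loss at least $w$ in $d^j$ for any other alive $j$. So all these actions together have probability at most $2F(k)/w$.

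The alive set only shrinks, so at most one $B_j$ occurs at a step with a single alive index. Therefore

$$\sum_j\mathrm{Prob}_x(B_j)\le1+2cn,$$

and some $j$ has $\mathrm{Prob}_x(B_j)\le3c$.

Let $d'$ be $d^j$ with its laws at $u_j$ and $g_j$ replaced by those of $x$. This replacement does not change the probability of $B_j$. The environments $x$ and $d'$ differ only at the probes $u_i$ with $i>j$, where $h_{u_i}(x,d')\le2w^2$. While $j$ is alive, these probes have total probability at most $F(k)/w$.

Halt when $j$ ceases to be alive, or after step $K$. Then Lemma 4.1 applies with $I=2c$, and

$$\mathrm{Prob}_{d^j}(B_j)\le3c+2\sqrt c<0.07.$$

If the error in $d^j$ stays within $F$ and $B_j$ does not occur, then the optimal action is not played by instant $K$. By Lemma 5.1, the error stays within $F$ with probability less than $0.07+e^{-K/2}<1/4$. □

## VI. Discussion

Table I summarizes what a regret bound of order $T^{1-\gamma}$ implies about the learning curve. Constants, logarithms of $k$ and $1/\delta$, and iterated logarithms of $|\Omega|$ are omitted. The last column refers to the average of the curve, over the classes and horizons of Section V.

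**TABLE I**

| Regret exponent | Attained by SPursuit on every finite class | Unavoidable on some classes |
|---|---|---|
| $0<\gamma\le1/2$ | $(\ln\lvert\Omega\rvert/k)^\gamma$ | $(\ln\lvert\Omega\rvert/k)^\gamma$ |
| $1/2<\gamma\le1$ | $(\ln\lvert\Omega\rvert/k)^{1/2}$ | $k^{-2\gamma/(1+2\gamma)}$, with $\lvert\Omega\rvert\le k$ |

The analysis gives the step size of pursuit a second role. In [1], a small step ensures that every action is sampled often enough. Here it ensures that a bad move is noticed in time. After $t$ steps the pursued vector has weight $\mu t$ and has been sampled about $\mu t^2$ times. Any loss not yet detected is thus of order $\sqrt{L/(\mu t^2)}$, and its contribution to the error is of order $\sqrt{\mu L}$, whatever the value of $t$. This explains the choice $\mu=\epsilon^2/L$.

The results have some limitations.

- They count iterations only. Computing centres and witnesses may be expensive.
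- The factor $\ln|\Omega|$ is needed in the worst case, but not for every class. For unstructured problems, the specialized algorithms of [11] have a better dependence on $r$.
- We have not determined the exact worst-case rate in the second row of Table I.
- The examples of Section V use reactions that contain more than the reward. We do not know whether Theorem 5.1 holds with binary reactions.

## VII. Conclusion

We studied the finite time behavior of learning automata over arbitrary classes of environments, following the analogy with PAC learning proposed in [1]. Up to the logarithm of the size of the class, the difficulty $D(\epsilon)$ plays the part of the VC-dimension for rates no faster than $k^{-1/2}$, and one pursuit automaton attains the corresponding learning complexity at all accuracies. In that range, any rate attainable for the average error is attainable at every instant, at the price of a factor of about $\ln|\Omega|$ in time. This price is unavoidable in general, and for faster rates no such conversion exists.
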